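\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Win}{\mathsf{Win}}
\newcommand{\DAttr}{\mathsf{DAttr}}
\newcommand{\RAttr}{\mathsf{RAttr}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lead}{\mathsf{lead}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Game Solving with Nearly Linearly Many\\ Ranked DAG Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a parity game with $k$ priorities in which all but $m$ nodes lie in an acyclic (DAG) sub-structure. The best known bound on the number of DAG attractor computations needed to find the winners of these $m$ nodes is $\OO(m^2\log(mk))$. We introduce a \emph{ranked} variant of the DAG attractor, which still takes one linear-time pass over the DAG, and show that $\OO(m\log(mk))$ ranked attractors suffice. With ordinary DAG attractors we need $\OO(\chi m\log(mk))$ computations, where $\chi\leq m$ measures how much the exits of the DAG parts overlap. The work between computations is exponential in $m$, but independent of the size of the DAG. For $k\geq m^4$ we prove lower bounds for randomized algorithms that access the game only through such attractors: the first bound is optimal up to a constant factor, and the second, for $\chi\geq 5$, up to a factor $\OO(\log(m\log k))$.
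\end{abstract}

\section{Background}

Parity games that arise from model checking and satisfiability checking often consist of a small core and a large cycle-free part that encodes a single step of the original problem. Hausmann~\cite{H24} proposed to cross such a part, called a \emph{DAG}, in one large step. On the $m$ nodes outside the DAG, the winning region is a nested fixpoint of a \emph{DAG attractor} function. The main result of~\cite{H24} bounds the number of DAG attractor computations by $\OO(m^{\log k})$ for games with $k$ priorities, and by a polynomial in $m$ if $k<\log m$. It assumes that the DAG is \emph{positional}, and it rests on quasipolynomial algorithms for nested fixpoints (\cite{HS21}, see also~\cite{ANP21}).

These algorithms have since been improved. Jha and Chalasani~\cite{JC26} evaluate any nested fixpoint with $\OO(m^2\log(mk))$ calls to the underlying monotone function. Their algorithm repeatedly halves a list of at most $(mk+2)^m$ candidate solutions, spending up to $2m$ calls per halving. Elimination of candidates was used earlier for contraction maps by Chen, Li and Yannakakis~\cite{CLY24}. The result of~\cite{JC26} applies to DAG attractors and is the best upper bound known to us. The best lower bound known to us is the bound $\Omega(m^2/\log m)$ of Parys~\cite{P13}, which does not grow with $k$. Recent preprints also give polynomial-time algorithms for explicit parity games, building on work of OpenAI; Comin~\cite{C26} obtains $\OO(|E|+|V|^{40}k)$ operations for a game with nodes $V$ and moves $E$. Our concern is the situation of~\cite{H24}, in which $m$ is small and the cost lies in crossing the DAG.

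We make two contributions. The first is a faster large-step method, for arbitrary DAGs (Theorem~\ref{thm:main}). It tests every node against a target of its own, derived from a common lexicographic ranking. All these tests together form a \emph{ranked DAG attractor}, which we compute in time $\OO(|E|)$, the worst-case cost given in~\cite{H24} for one ordinary (\emph{plain}) DAG attractor. The bound on the time spent in the DAG thus drops by a factor of $m$, to $\OO(m|E|\log(mk))$. The remaining work is $(m\log k)^{\OO(m)}$. If only plain attractors are available, a ranked one can be assembled from $\chi\leq m$ of them, where $\chi$ is the overlap number of Definition~\ref{def:dag}. For instance, $\chi$ is bounded if the large steps form a graph of bounded in- and out-degree.

The second contribution consists of lower bounds that grow with the number of priorities (Theorems~\ref{thm:ranked} and~\ref{thm:plain}). The table compares numbers of attractor computations. The new lower bounds assume $k\geq m^4$ and $\chi\geq 5$.
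\begin{center}
\begin{tabular}{|l|c|c|}
\hline
attractor & upper bound & lower bound\\
\hline\hline
plain, known & $\OO(m^2\log(mk))$ \cite{JC26} & $\Omega(m^2/\log m)$ \cite{P13}\\
ranked & $\OO(m\log(mk))$ & $\Omega(m\log k)$\\
plain, constant $\chi$ & $\OO(m\log(mk))$ & $\Omega(m\log k)$\\
plain, any $\chi$ & $\OO(\chi m\log(mk))$ & $\Omega(\chi m\log k/\log(m\log k))$\\
\hline
\end{tabular}
\end{center}
For plain attractors with $\chi=\Theta(m)$, we do not improve on the order of the upper bound in~\cite{JC26}. The last row shows that, for $k\geq m^4$, at most a factor $\OO(\log(m\log k))$ could be gained there.

We take the halving scheme, with its $\OO(m\log(mk))$ rounds, from~\cite{JC26}, and our grouping of tests by disjoint exits would apply to their rounds too. The new step is that the test points can be chosen to be lexicographic rankings, in the style of progress measures~\cite{J00}, in place of vectors of discounted values. This yields the single pass and the smaller amount of remaining work. We find the rankings by the classical duality for the assignment problem; a related use of duality for tropical medians appears in~\cite{CJ24}.

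\section{Games and Rankings}

We first fix notation for games and for the rankings that guide our algorithm. We write $[k]=\{1,\ldots,k\}$, and logarithms are to base $2$.\medskip

\emph{Games.} A \emph{parity game} $G$ has a finite set $V$ of nodes, each owned by player $\exists$ or player $\forall$, a set $E\subseteq V\times V$ of moves with at least one move from every node, and a priority function $\mathsf{pr}:V\to[k]$. Player $\exists$ wins an infinite play if the largest priority that occurs infinitely often is even. Her winning region is $\Win_G$. We use positional determinacy~\cite{EJ91}: player $\exists$ has one positional strategy that wins from all of $\Win_G$, and player $\forall$ has one that wins from all other nodes.

The \emph{reward order}~\cite{VJ00} on priorities is $\cdots\prec 5\prec 3\prec 1\prec 2\prec 4\prec\cdots$. Of two distinct priorities, the larger is thus $\prec$-greater exactly if it is even. We need two facts.
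\begin{itemize}
\item[(R1)] If $p\preceq p'$, then $\max(p,q)\preceq\max(p',q)$. Indeed, if $q\geq\max(p,p')$ the two sides agree, and otherwise $\max(p,p')$ still decides the comparison.
\item[(R2)] If $p_t\preceq p'_t$ for all $t$ and $e=\limsup p_t$ is even, then $\limsup p'_t$ is even. Indeed, an odd $p'_t$ is at most $p_t$, and $p'_t\geq e$ whenever $p_t=e$.
\end{itemize}

\emph{Rankings.} We order the group $\mathbb{Z}^k$ lexicographically, with coordinate $k$ the most significant. For $a\neq 0$, let $\lead(a)=\pm j$, where $j$ is the largest index with $a_j\neq 0$ and the sign is that of $a_j$. Put $\lead(0)=0$. The map $\lead$ is monotone.

A \emph{ranking} of an $m$-element set $U$ is a map $x:U\to\mathbb{Z}^k$. We put
\[
d_x(v,u)=\lead(x(u)-x(v)).
\]
A pair $(u,p)\in U\times[k]$ is \emph{good for $v$ under $x$} if
\[
d_x(v,u)\geq p,\qquad\text{or}\qquad |d_x(v,u)|<p\text{ and $p$ is even}.
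\]
A good pair remains good when $d_x(v,u)$ increases.

Only the function $d_x$ will matter, and it has a short description. List $U$ as $v_1,\ldots,v_m$ with $x(v_1)\leq\cdots\leq x(v_m)$, and put $g_i=d_x(v_i,v_{i+1})\in\{0,\ldots,k\}$. Then
\begin{equation}\label{eq:code}
d_x(v_i,v_j)=-d_x(v_j,v_i)=\max(g_i,\ldots,g_{j-1})\qquad(i<j).
\end{equation}
The list and the \emph{levels} $g_1,\ldots,g_{m-1}$ form a \emph{code} of $x$. Every list with levels in $\{0,\ldots,k\}$ is a code of some ranking: take for $x(v_{i+1})-x(v_i)$ the $g_i$-th unit vector, or $0$ if $g_i=0$. Our algorithm stores rankings as codes.

\section{Ranked Attraction in DAG Sub-structures}

This section recalls DAGs and their attractors from~\cite{H24}, and adds the overlap number and the ranked attractor.

\begin{definition}\label{def:dag}
A \emph{DAG} in $G$ is a set $W\subseteq V$ that contains no cycle. The $m$ nodes in $V'=V\setminus W$ are \emph{real}. The DAG is \emph{positional} if each of its $\exists$-nodes is reachable through $W$ from exactly one real node.

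A \emph{large step} from $v\in V'$ is a path with at least one move that leads from $v$ to a real node $u$ and has all its inner nodes in $W$. Its \emph{outcome} is $(u,p)$, where $p$ is the largest priority on the path. The set $\Ex(v)$ of \emph{exits} of $v$ consists of the end nodes of the large steps from $v$. The \emph{overlap number} $\chi$ is the least number of classes into which $V'$ can be partitioned so that distinct nodes of the same class have no common exit.
\end{definition}

Always $\chi\leq m$. If every real node has at most $\Delta$ exits and is an exit of at most $\Delta$ nodes, then greedy colouring gives $\chi\leq\Delta^2$.

\begin{definition}
A \emph{target} is a set $T\subseteq V'\times[k]$. A player \emph{forces} $T$ from $v\in V'$ if they have a strategy under which every large step from $v$ has its outcome in $T$. The \emph{plain DAG attractor} of a target $T$ and the \emph{ranked DAG attractor} of a ranking $x$ of $V'$ are
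\begin{align*}
\DAttr_W(T)&=\{v\in V'\mid \exists\text{ forces $T$ from }v\},\\
\RAttr_W(x)&=\{v\in V'\mid \exists\text{ forces $T_x^v$ from }v\},
\end{align*}
where $T^v_x$ is the set of pairs that are good for $v$ under $x$.
\end{definition}

In~\cite{H24}, a target is written as a tuple $(V_1,\ldots,V_k)$ with $V_p=\{u\mid(u,p)\in T\}$. We count a return to $v$ as a large step, so that every infinite play from a real node splits into large steps. The attracting strategies in~\cite{H24} are positional. This makes no difference for the targets used by our algorithm, by the following proof, nor for the games in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:pass}
Let $W$ be any DAG and $x$ a ranking of $V'$.
\begin{enumerate}
\item[(a)] Given the table of $d_x$, the set $\RAttr_W(x)$ can be computed in time $\OO(|E|)$.
\item[(b)] Given the sets of exits, $\RAttr_W(x)$ can be obtained from $\chi$ plain DAG attractors.
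\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give the pair $(u,p)$ the key $(x(u)_k,\ldots,x(u)_p,\pm\infty)$, with $+\infty$ for even $p$ and $-\infty$ for odd $p$. Comparing keys lexicographically defines a total preorder $\sqsubseteq$ on pairs. A pair is good for $v$ exactly if its key exceeds $(x(v)_k,\ldots,x(v)_1,0)$, so $T^v_x$ is upward closed under $\sqsubseteq$.

Two pairs $(u,p)$ and $(u',p')$ can be compared in constant time. Put $\ell=|d_x(u,u')|$. If $\ell\geq\max(p,p')$, they compare as $x(u)$ and $x(u')$ do. Otherwise they compare as $p$ and $p'$ do in the reward order.

Write $q\cdot(u,p)=(u,\max(p,q))$. We claim that
\begin{equation}\label{eq:mono}
(u,p)\sqsubseteq(u',p')\quad\text{implies}\quad q\cdot(u,p)\sqsubseteq q\cdot(u',p').
\end{equation}
If $\ell\geq\max(p,p',q)$, both comparisons are decided by $x$. If $\ell<\max(p,p')$, both are decided by the reward order, and (R1) applies. In the remaining case, $\max(p,p')\leq\ell<q$, and the two new pairs have the same key.

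For a node $w$, define
\[
\val(w)=\mathsf{pr}(w)\cdot\operatorname{opt}\{\val'(s)\mid (w,s)\in E\},\qquad
\val'(s)=\begin{cases}\val(s)&s\in W,\\ (s,\mathsf{pr}(s))&s\in V',\end{cases}
\]
where $\operatorname{opt}$ selects a $\sqsubseteq$-greatest element at $\exists$-nodes and a $\sqsubseteq$-least one at $\forall$-nodes. Processing $W$ in reverse topological order, and then $V'$, takes time $\OO(|E|)$. The selected successors form a positional strategy for each player. By induction along this order and~\eqref{eq:mono}, the path from $w$ to the next real node has an outcome $\sqsupseteq\val(w)$ under the strategy of $\exists$, and an outcome $\sqsubseteq\val(w)$ under the strategy of $\forall$. Hence $v\in\RAttr_W(x)$ if and only if $\val(v)\in T^v_x$.

(b) For each class $R$ of a partition as in Definition~\ref{def:dag}, compute the plain attractor of
\[
T_R=\bigcup_{v\in R}\bigl(T^v_x\cap(\Ex(v)\times[k])\bigr).
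\]
For $v\in R$, the targets $T_R$ and $T^v_x$ agree on $\Ex(v)\times[k]$, since the nodes of $R$ have disjoint exits. So $v\in\DAttr_W(T_R)$ if and only if $v\in\RAttr_W(x)$.
\end{proof}

\section{Large-step Solving by Ranked Attraction}

We now show that $\OO(m\log(mk))$ ranked attractors determine $\Win_G\cap V'$. The algorithm keeps a set of candidate solutions and chooses rankings on which many of them make opposite predictions.

\begin{definition}
A \emph{candidate} $(Z,y)$ consists of a set $Z\subseteq V'$, its \emph{region}, and a code of a ranking $y$ of $V'$. At a ranking $x$, it
\begin{itemize}
\item \emph{accepts} $v$ if $v\in Z$ and $d_y(v,u)\leq d_x(v,u)$ for all $u\in Z$;
\item \emph{rejects} $v$ if $v\notin Z$ and $d_y(v,u)\geq d_x(v,u)$ for all $u\in V'\setminus Z$.
\end{itemize}
A set $S\subseteq V'$ \emph{refutes} the candidate at $x$ if the candidate accepts a node outside $S$ or rejects a node of $S$.
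\end{definition}

There are $M=2^m\,m!\,(k+1)^{m-1}$ candidates.

\begin{lemma}\label{lem:true}
There is a candidate with region $\Win_G\cap V'$ that is not refuted by $\RAttr_W(x)$ at any ranking $x$.
\end{lemma}

\begin{proof}
Put $Z=\Win_G\cap V'$, and fix a positional strategy of $\exists$ that wins from $\Win_G$. Let $H$ be the graph on $Z$ with an edge from $v$ to $u$ labelled $p$ whenever some large step from $v$ that follows this strategy has outcome $(u,p)$. All such steps end in $Z$. The largest label on any cycle of $H$ is even, because repeating the cycle gives a play that follows the strategy.

Let $H_p$ consist of the edges with label at most $p$. Number its strongly connected components topologically, so that edges between different components lead to larger numbers. For $v\in Z$, let $y(v)_p$ be the number of the component of $v$. An edge from $v$ to $u$ labelled $p$ satisfies $y(u)_j\geq y(v)_j$ for all $j\geq p$. If one of these inequalities is strict, then $d_y(v,u)\geq p$. Otherwise $|d_y(v,u)|<p$ and the edge lies on a cycle of $H_p$, so $p$ is even. Thus from every $v\in Z$, player $\exists$ forces an outcome $(u,p)$ with $u\in Z$ that is good for $v$ under $y$.

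Define $y$ on $V'\setminus Z$ in the same way from a positional winning strategy of $\forall$, with the numberings reversed. Now every edge satisfies $d_y(v,u)\leq -p$, or else $|d_y(v,u)|<p$ with $p$ odd. Thus from every $v\notin Z$, player $\forall$ forces an outcome $(u,p)$ with $u\notin Z$ that is not good for $v$ under $y$.

If $(Z,y)$ accepts $v$ at $x$, the outcomes forced by $\exists$ are also good under $x$, so $v\in\RAttr_W(x)$. If it rejects $v$, the outcomes forced by $\forall$ are not good under $x$ either, so $v\notin\RAttr_W(x)$.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\cA$ and $\cB$ be nonempty sets of candidates such that no region from $\cA$ is contained in a region from $\cB$. There is a ranking $x$ at which every $S\subseteq V'$ refutes a fraction $\alpha$ of $\cA$ and a fraction $\beta$ of $\cB$ with $\alpha+\beta\geq 1$.
\end{lemma}

\begin{proof}
Let $r=|\cA||\cB|$. List $\cA$ as $(Z_i,y_i)_{i\in[r]}$, with every member repeated $|\cB|$ times, and $\cB$ as $(Z'_j,z_j)_{j\in[r]}$, with every member repeated $|\cA|$ times. Here $y_i$ and $z_j$ are rankings with the given codes. By assumption we may define
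\[
c(i,j)=\max\{y_i(v)-z_j(v)\mid v\in Z_i\setminus Z'_j\}\in\mathbb{Z}^k.
\]
Reorder the second list so that $\sum_i c(i,i)$ is as large as possible.

Consider the complete directed graph on $[r]$ in which the edge from $j$ to $i$ has weight $c(i,j)-c(j,j)$. It has no cycle of positive weight, since reordering along a simple such cycle would increase the sum. So there is a largest weight $\lambda_i$ of a path that ends in $i$, and $\lambda_i\geq\lambda_j+c(i,j)-c(j,j)$. With $\mu_j=c(j,j)-\lambda_j$, this gives
\[
y_i(v)-\lambda_i\leq z_j(v)+\mu_j\qquad\text{for all }i,j\text{ and }v\in Z_i\setminus Z'_j.
\]
For each $v$ we can therefore choose $x(v)\in\mathbb{Z}^k$ such that
\begin{equation}\label{eq:between}
y_i(v)-\lambda_i\leq x(v)\ \text{ whenever }v\in Z_i,\qquad
x(v)\leq z_j(v)+\mu_j\ \text{ whenever }v\notin Z'_j.
\end{equation}

Fix $i$, and let $v$ attain the maximum in $c(i,i)$. As $\lambda_i+\mu_i=c(i,i)$, both inequalities in~\eqref{eq:between} are equalities for this $v$ and $j=i$. Subtracting them from the inequalities for another node $u$ yields
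\[
y_i(u)-y_i(v)\leq x(u)-x(v)\quad(u\in Z_i),\qquad
z_i(u)-z_i(v)\geq x(u)-x(v)\quad(u\notin Z'_i).
\]
Since $\lead$ is monotone, $(Z_i,y_i)$ accepts $v$ and $(Z'_i,z_i)$ rejects $v$. Every $S$ refutes at least one of the two. Averaging over $i$ proves the claim.
\end{proof}

This leads to our main result. Running times refer to a random access machine whose words can hold a node or a priority.

\begin{thm}\label{thm:main}
Let $G$ be a parity game with priorities $1$ to $k$, and let $W$ be a DAG in $G$, not necessarily positional, with $m$ real nodes and overlap number $\chi$, where $m,k\geq 2$. Then $\Win_G\cap V'$ can be computed deterministically
\begin{enumerate}
\item[(a)] with $\OO(m\log(mk))$ computations of a ranked DAG attractor;
\item[(b)] with $\OO(\chi m\log(mk))$ computations of a plain DAG attractor, given the sets of exits;
\item[(c)] in time $\OO(m|E|\log(mk))+(m\log k)^{\OO(m)}$.
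\end{enumerate}
In (a) and (b), the work outside the attractor computations is $(m\log k)^{\OO(m)}$.
\end{thm}

\begin{proof}
Initially all candidates are \emph{alive}. In each round we choose a ranking $x$, compute $\RAttr_W(x)$, and discard the candidates that it refutes at $x$. Let $\Phi$ be the number of unordered pairs of alive candidates with different regions. Once $\Phi=0$, the common region is $\Win_G\cap V'$, by Lemma~\ref{lem:true}.\smallskip

\emph{Number of rounds.} Suppose $\Phi>0$. Fix a linear order on the subsets of $V'$ that extends inclusion, and take a median of the regions of the alive candidates. Let $a$, $e$ and $b$ count the alive candidates whose regions are below, equal to and above it. Then $a\leq b+e$ and $b\leq a+e$, so
\[
\Phi\leq\tfrac12a^2+\tfrac12b^2+ab+ae+be\leq\tfrac32\bigl(a(b+e)+b(a+e)\bigr).
\]
Cutting just below or just above the median therefore splits the alive candidates into an upper part $\cA$ and a lower part $\cB$ with $|\cA||\cB|\geq\Phi/3$. These sets satisfy the assumption of Lemma~\ref{lem:balance}.

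Call $x$ \emph{useful} if, for every $S$, at most half of the pairs in $\cA\times\cB$ have neither member refuted by $S$ at $x$. The ranking from Lemma~\ref{lem:balance} is useful, as $(1-\alpha)(1-\beta)\leq1/4$. A round with a useful ranking multiplies $\Phi$ by at most $5/6$. Since $\Phi\leq M^2$ at the start, there are $\OO(\log M)=\OO(m\log(mk))$ rounds.\smallskip

\emph{Restricting the levels.} To find a useful ranking quickly, we show that few levels need to be tried. Give $h\in\{0,\ldots,k\}$ as its weight the expected number of levels equal to $h$ in a uniformly random member of $\cA$, plus the same quantity for $\cB$. The total weight is at most $2m$. Start with $F=\{0\}$ and scan upwards. Add a number to $F$ whenever the weight accumulated since the previous element of $F$ exceeds $1/(10m)$. Then $|F|\leq20m^2+1$, and every \emph{gap}, meaning a maximal interval of $\{0,\ldots,k\}\setminus F$, has weight at most $1/(10m)$.

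Take $x$ from Lemma~\ref{lem:balance} and round each of its levels down to an element of $F$, obtaining $x'$. By~\eqref{eq:code}, $d_{x'}$ arises from $d_x$ by rounding absolute values in the same way. Consider a candidate $(Z,y)$ that has no level in a gap containing a level of $x$. If $d_{x'}(v,u)\neq d_x(v,u)$, then $d_y(v,u)$ neither equals $d_x(v,u)$ nor lies strictly between these two values. So the candidate accepts and rejects at $x'$ all the nodes that it accepts and rejects, respectively, at $x$.

The levels of $x$ meet fewer than $m$ gaps. The fractions of $\cA$ and of $\cB$ that have a level in one of these gaps thus sum to at most $1/10$. Hence $\alpha+\beta\geq9/10$ at $x'$ for every $S$, and $x'$ is useful because $(11/20)^2<1/2$. It therefore suffices to try the $m^{\OO(m)}$ codes with levels in $F$, each against all $2^m$ sets $S$.\smallskip

\emph{Counting candidates.} We never list the candidates. Let $L$ consist of $0$ and the levels of all earlier rankings and of the ranking being tried, so that $|L|=\OO(m^2\log(mk))$. Split $\{0,\ldots,k\}$ into the singletons from $L$ and the maximal intervals that avoid $L$. A \emph{cell} is a set of candidates obtained by fixing the region, the list of nodes and, for each of the $m-1$ levels, the part in which it lies. By~\eqref{eq:code}, all candidates of a cell accept and reject the same nodes at each of these rankings.

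There are $(m\log k)^{\OO(m)}$ cells, and the size of a cell is a product of interval lengths. Summing over cells gives the number of alive candidates with each region, and the numbers refuted by each $S$. It also gives the weight of any interval, once its endpoints are added to $L$, so $F$ can be found by binary search. A round thus needs $(m\log k)^{\OO(m)}$ work besides its attractor.

This proves (a). Claims (b) and (c) follow with Lemma~\ref{lem:pass}; a partition into $\chi$ classes can be found by exhaustive search in time $m^{\OO(m)}$.
\end{proof}

The term $(m\log k)^{\OO(m)}$ is $m^{\OO(m)}$ if $\log k\leq m^2$, and $\OO(k)$ otherwise. For $k\leq|E|$, the total time is therefore $\OO(m|E|\log(mk))+m^{\OO(m)}$.

Small overlap arises naturally in the application to Emerson-Lei games. For such a game $G$ with $c\geq2$ colours, the later-appearance-record construction of~\cite{H24} gives a parity game $P(G)$ with $\OO(c)$ priorities. Its nodes are pairs $(v,\pi)$ of a node and a permutation of the colours. A move from $(v,\pi)$ follows a move of $G$. It keeps $\pi$ if $v$ has no colour, and otherwise brings one colour to the front. For a fixed $\pi_0$, the nodes $v$ and $(v,\pi_0)$ have the same winner. The copies of the nodes of a DAG in $G$ form a DAG in $P(G)$.

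\begin{cor}
Let $W$ be a DAG in such a game $G$, with $m$ real nodes and overlap number $\chi$. Suppose that every large step contains at most one coloured node before its last node. Then the winners of the real nodes can be found with $\OO(\chi c^2\cdot m\,c!\cdot\log(m\,c!))$ plain DAG attractor computations in $P(G)$.
\end{cor}

\begin{proof}
In one large step, a permutation has at most $c$ possible successors and at most $c$ possible predecessors. So the permutations split into at most $c^2$ classes, within which distinct permutations have no common successor. The product with the partition of $V'$ shows that the overlap number in $P(G)$ is at most $\chi c^2$. Apply Theorem~\ref{thm:main}(b) to the $m\,c!$ real nodes.
\end{proof}

By comparison, the bound of~\cite{JC26} for $P(G)$ is quadratic in $c!$.

\section{Lower Bounds for Large-step Solving}\label{sec:lower}

In this section, an algorithm knows $V'$, $k$ and the sets of exits, and learns about the game only by \emph{queries}, that is, by attractor computations. It may be randomized, and must output $\Win_G\cap V'$ with probability at least $2/3$. By averaging over its random choices, it suffices to show that deterministic algorithms with few queries fail too often on a suitable random game. We assume that $m$ is sufficiently large; all constants are independent of $k$ and $\chi$.

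We describe games by \emph{options}, which are nonempty subsets of $V'\times[k]$. Every real node belongs to $\exists$, has priority $1$, and has a move to each of its options. An option $O$ is a $\forall$-node of priority $1$. For all $(u,p)\in O$ and $p'\succeq p$, it has a move to a $\forall$-node of priority $p'$ whose only successor is $u$. The added nodes form a DAG, which is positional as it has no $\exists$-nodes. Real nodes $v$ that a construction does not need get the single option $\{(v,1)\}$ and are ignored.

A target $T$ \emph{admits} $(u,p)$ if $(u,p')\in T$ for all $p'\succeq p$. It admits an option if it admits all its pairs. Player $\exists$ forces $T$ from $v$ exactly if $T$ admits some option of $v$. By (R2), when checking that a choice of options wins for $\exists$, we may assume that $\forall$ always takes $p'=p$.

Both constructions hide secret options behind public threshold conditions, a familiar device in query lower bounds for monotone functions.

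\begin{thm}\label{thm:ranked}
Let $k\geq m^4$. Computing $\Win_G\cap V'$ requires $\Omega(m\log k)$ queries to ranked or plain DAG attractors, even for positional DAGs with overlap number at most $5$.
\end{thm}

\begin{proof}
We allow a query to name a separate, arbitrary target for every real node. This covers both kinds of attractor.\smallskip

\emph{The game.} Put $N=\lfloor(m-1)/2\rfloor$ and $K=\lfloor k/(4m)\rfloor$. The real nodes $u_1,\ldots,u_{2N+1}$ form groups: group $i\leq N$ is $\{u_{2i-1},u_{2i}\}$, and group $N+1$ is $\{u_{2N+1}\}$. Choose $s_1,\ldots,s_N\in[K]$ independently and uniformly, and toss a fair coin. With $h_j=(2N+1-j)(K+1)$, put
\begin{gather*}
\tau_{2i-1}=h_{2i-1}+s_i,\qquad \tau_{2i}=h_{2i}+K+1-s_i,\\
R_i(a,a')=\{(u_{2i-1},2(h_{2i-1}+a)),\ (u_{2i},2(h_{2i}+a'))\}\qquad(0\leq a,a'\leq K).
\end{gather*}
Then $\tau_1>\cdots>\tau_{2N}$, and all priorities here are at most $4mK\leq k$. A node $u_j$ of group $i$ has the following options.
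\begin{itemize}
\item If $i\geq2$, it has the \emph{public} options $R_{i-1}(a,K-a)$ for $0\leq a\leq K$.
\item It has one \emph{secret} option. This consists of the pairs in $R_{i-1}(s_{i-1},K+1-s_{i-1})$ if $i\geq 2$, together with the \emph{forward} pair $(u_{j+1},2\tau_j-1)$ if $i\leq N$.
\end{itemize}
If the coin shows tails, we delete the secret option of $u_{2N+1}$. The exits do not depend on the random choices. Those of $u_j$ have indices between $j-3$ and $j+1$, so the residues modulo $5$ show that the overlap number is at most $5$.\smallskip

\emph{The winner.} In a play, let $j$ be the least index of a real node that is visited infinitely often. On heads, let $\exists$ always take the secret option. Eventually $u_j$ is entered only from larger indices, with priority $2\tau_j$, and no larger priority occurs. So $\exists$ wins from $u_1$.

On tails, let $\forall$ take the forward pair of every secret option. In a public option $R_i(a,K-a)$ we have $a<s_i$ or $K-a<K+1-s_i$, so he can take a pair $(u_l,p)$ with $p\leq2\tau_l-2$. Eventually $u_j$ is left only by its forward pair, and no priority above $2\tau_j-1$ occurs. So $\forall$ wins from $u_1$. A correct algorithm thus determines the coin.\smallskip

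\emph{The queries.} A target for a node of group $i+1$ \emph{hits} $s\in[K]$ if it admits $R_i(s,K+1-s)$ but no public option of that node. In particular it does not admit $R_i(s-1,K+1-s)$. So $s$ is the least $a\geq 0$ for which it admits $(u_{2i-1},2(h_{2i-1}+a))$, and a target hits at most one value. Unless the target hits $s_i$, the node's secret option does not affect the answer.

Let $Q=\lfloor(\log K)/4\rfloor$, and consider a deterministic algorithm with at most $NQ$ queries. Run it in $N$ phases of $Q$ queries. In phase $i$, give \emph{simulated} answers, computed as if the groups after $i$ had no secret options. These answers depend only on $s_1,\ldots,s_i$. A simulated answer in phase $i$ is correct unless, for some $l\geq i$, a target for group $l+1$ hits $s_l$.

For $l>i$, the queries of phase $i$ are independent of $s_l$, so they hit it with probability at most $2Q/K$. For $l=i$, fix $s_1,\ldots,s_{i-1}$. As $s_i$ varies, a query has at most four simulated answers, since only the two nodes of group $i$ are affected. So at most $4^Q\leq\sqrt K$ different queries can occur in the phase, and $s_i$ is hit with probability at most $2/\sqrt K$.

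Hence some simulated answer is wrong with probability at most $2N/\sqrt K+2N^2Q/K$. This is $o(1)$, because $K\geq m^3/5$. If no answer is wrong, the true run equals the simulated run, which is independent of the coin. The algorithm therefore succeeds with probability at most $1/2+o(1)$. Finally, $NQ=\Omega(m\log k)$.
\end{proof}

For plain attractors we gain almost a further factor $\chi$. The game again unfolds in stages. A stage now uses up only logarithmically many nodes, but completing it requires finding $\Omega(\chi)$ secret priorities.

\begin{thm}\label{thm:plain}
Let $k\geq m^4$ and $5\leq\chi\leq m$. For positional DAGs with overlap number at most $\chi$, computing $\Win_G\cap V'$ requires
\[
\Omega\left(\frac{\chi\, m\log k}{\log(m\log k)}\right)
\]
queries to plain DAG attractors.
\end{thm}

\begin{proof}
Put $b=\lceil16\log(m\log k)\rceil$, so that $(5/6)^b\leq(m\log k)^{-4}$, and put $n=\lfloor\chi/4\rfloor$. If $n<20b$, the claim follows from Theorem~\ref{thm:ranked}. So assume $n\geq20b$.\smallskip

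\emph{The game.} Form a sequence of $\lfloor m/(2n)\rfloor$ \emph{blocks} of real nodes, each with $n$ \emph{left} and $n$ \emph{right} nodes. Assign $\lfloor n/(20b)\rfloor$ consecutive \emph{stages} to each block in turn. This gives stages $1,\ldots,N$, where $N=\Theta(m/b)$ and $N\leq m/40$.

We draw the data of the stages in order. Let $A_i$ and $B_i$ be the left and right nodes of the block of stage $i$ that no earlier stage has used. Choose a uniformly random pair of disjoint $b$-subsets $D_i,J_i\subseteq A_i$ and, independently, a uniformly random $b$-subset $C_i\subseteq B_i$. These are the nodes that stage $i$ uses. Note that $|A_i|,|B_i|\geq 0.9n$.

Let $K=\lfloor k/m^2\rfloor$. For each stage $i$ and each left node $u$ of its block, fix an interval $I_{i,u}\subseteq\{2,\ldots,NnK+1\}$ of $K$ integers. The intervals are pairwise disjoint, and those of later stages lie below those of earlier stages. Choose all $\tau_i(u)\in I_{i,u}$ independently and uniformly. Let $\bot$ be the largest odd priority; it exceeds $2(NnK+1)$. Put $P_1=\emptyset$ and $P_i=C_{i-1}\times\{\bot\}$ for $i\geq2$.

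Call a set of nodes \emph{large} if it has at least $n/2$ elements. Every node of a block has the \emph{wide} options $S\times\{\bot\}$, where $S$ is a large set of right nodes of that block, or a large set of right nodes of the preceding block. Stage $i$ adds the following options.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
kind & node & option & condition\\
\hline\hline
public & $u\in A_i$ & $P_i\cup\{(w,2\tau_i(u)-1)\mid w\in S\}$ & $S\subseteq B_i$ large\\
public & $w\in B_i$ & $P_i\cup\{(u,2\tau_i(u)-2)\mid u\in S\}$ & $S\subseteq A_i$ large, $S\cap J_i\neq\emptyset$\\
secret & $u\in D_i$ & $P_i\cup\{(w,2\tau_i(u)-1)\mid w\in C_i\}$ & \\
secret & $w\in C_i$ & $P_i\cup\{(u,2\tau_i(u))\mid u\in D_i\}$ & \\
\hline
\end{tabular}
\end{center}
The exits of a node are the right nodes of its own and the preceding block and, for a right node, also the left nodes of its own block. They do not depend on the random choices. Classifying nodes by their position in the block and the parity of the block shows that the overlap number is at most $4n\leq\chi$.\smallskip

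\emph{The winner.} We claim that $\Win_G\cap V'=Z$, where $Z=\bigcup_i(C_i\cup D_i)$. From $Z$, let $\exists$ take secret options. The stage never increases, so the play eventually alternates between $C_i$ and $D_i$ for a fixed $i$. It enters $u\in D_i$ with priority $2\tau_i(u)$ and leaves it with priority $2\tau_i(u)-1$. So $\exists$ wins.

For a left node $u$, let $\tau(u)=\tau_i(u)$ for the last stage $i$ with $u\in A_i$. By the order of the intervals, this is the least value $\tau_i(u)$ with $u\in A_i$. For $u\in J_i$ we have $\tau(u)=\tau_i(u)$ and $u\notin Z$.

Player $\forall$ stays outside $Z$ as follows. In a wide option, or a public option of a left node, he takes a node of $S\setminus Z$. One exists because $Z$ contains at most $n/20$ right nodes of each block. The priority is odd, and it is at least $2\tau(u)-1$ if the option belongs to a left node $u$. In a public option of a right node from stage $i$, he takes some $u\in S\cap J_i$, with priority $2\tau(u)-2$. Every large step of even priority is thus followed by one of larger odd priority. So $\forall$ wins.\smallskip

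\emph{The simulation.} Let $Q=\lfloor n(\log K)/16\rfloor$, and consider a deterministic algorithm with at most $NQ$ queries. Run it in $N$ phases of $Q$ queries. In phase $i$, compute simulated answers from the wide options, all options of earlier stages, and the public options of stage $i$ \emph{without} the condition $S\cap J_i\neq\emptyset$. The run up to the end of phase $i$ then depends only on the earlier stages and on $\tau_i$.

For a query $T$ in phase $i$, put
\begin{align*}
L&=\{u\in A_i\mid T\text{ admits }(u,2\tau_i(u)-2)\},\\
L'&=\{u\in A_i\mid T\text{ admits }(u,2\tau_i(u))\},\\
S_h&=\{w\in B_i\mid T\text{ admits }(w,2h-1)\}.
\end{align*}
Call $T$ \emph{accurate} if $|L'\setminus L|\geq n/4$. We first show that accurate queries are unlikely. Fix the earlier stages. If $u\in L'\setminus L$, then $\tau_i(u)$ is the least $h$ for which $T$ admits $(u,2h)$. A fixed target is therefore accurate with probability at most $2^nK^{-n/4}$.

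As $\tau_i$ varies, a fixed target has at most four simulated answers. On right nodes, the answer depends only on whether $L$ is large. On $u\in A_i$, it depends only on whether $S_{\tau_i(u)}$ is large. The sets $S_h$ shrink as $h$ grows and the intervals $I_{i,u}$ are disjoint, so this is undetermined for at most one $u$. Hence at most $4^Q\leq K^{n/8}$ different targets can occur in phase $i$. The phase contains an accurate query with probability at most $2^nK^{-n/8}\leq2^{-n}$, as $K\geq m^2\geq2^{16}$.

Now let $T$ be a query in phase $i$ that is not accurate. For $l\geq i$, let $Y_l$ be the set of right nodes $w$ in the block of stage $l$ such that $T$ admits $(w,\bot)$. An option of stage $l+1$ is admitted only if $C_l\subseteq Y_l$. If $Y_l$ is large, the node that has this option is attracted by a wide option anyway. So the simulated answer is correct unless one of the following events occurs.
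\begin{enumerate}
\item For some $l\geq i$, $Y_l$ is not large and $C_l\subseteq Y_l$. (A later stage may matter.)
\item For some $u\in A_i$, $S_{\tau_i(u)}$ is not large and $C_i\subseteq S_{\tau_i(u)}$. (A secret option of a left node may matter.)
\item $L$ is not large and $D_i\subseteq L'$. (A secret option of a right node may matter.)
\item $L$ is large and $J_i\subseteq A_i\setminus L$. (The omitted condition may matter.)
\end{enumerate}
In the third case $|L'|\leq3n/4$, because $T$ is not accurate. So there are at most $N+n+2\leq m$ events, each asking a $b$-set to lie in a set of size at most $3n/4$. Condition on $\tau_i$ and on all stages before the one that draws this $b$-set. Then the containing set is fixed, and the $b$-set is uniform in a ground set of size at least $0.9n$. Each event thus has probability at most $(5/6)^b$.

Since $NQ\leq m^2\log k$, some simulated answer is wrong with probability at most
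\[
N2^{-n}+m^3(\log k)(5/6)^b=o(1).
\]
Otherwise the true run equals the simulated run. Given the stages before $N$, the output of the simulated run is independent of $C_N$, so it equals $Z$ with probability $o(1)$. The algorithm therefore succeeds with probability $o(1)$. Finally, $\log K=\Omega(\log k)$, so $NQ=\Omega(\chi m\log k/b)$.
\end{proof}

\section{Conclusion}

The winners of the $m$ nodes outside an arbitrary DAG can be found with $\OO(m\log(mk))$ linear-time passes over the DAG, each computing one ranked attractor, or with $\OO(\chi m\log(mk))$ plain attractors. For $k\geq m^4$, the first count is optimal in the query model, and the second is optimal for every constant $\chi\geq5$. For unrestricted overlap and $k\geq m^4$, the number of plain attractors needed lies between $\Omega(m^2\log k/\log(m\log k))$ and $\OO(m^2\log k)$. We leave open the remaining logarithmic factor, tight bounds for small $k$, and whether nearly linearly many passes suffice when the work between them must be polynomial in $m$.

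\end{document}
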